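# THE PENALTY OVERSHOOT OF THE MODIFIED SUBGRADIENT ALGORITHM AND THE GEOMETRY OF THE CONSTRAINT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified subgradient algorithm for sharp Lagrangian duals has been analyzed for constraints with values in a Hilbert space. We ask what this hypothesis is worth. For a real Banach constraint space $Z$ and a constant deflection parameter $\alpha\ge 0$, we compare the total increase of the penalty parameter with the least increase that makes the initial multiplier exact. As the step length tends to zero, the worst-case ratio tends to a geometric constant $\omega_\alpha(Z)$, which also determines the worst-case number of iterations. If $\dim Z\ge3$, then $\frac{3+\alpha}{2+\alpha}\le\omega_\alpha(Z)\le1+\frac1\alpha$. The first inequality is an equality exactly for Hilbert spaces, and the second is strict exactly for Q-convex spaces. Moreover $\omega_\alpha(Z^*)=\omega_\alpha(Z)$. For $\alpha=0$ the constant equals $(n+1)/2$ for $\ell_1^n$ and $\ell_\infty^n$, is asymptotic to $p/(2\log p)$ for $L_p$ as $p\to\infty$, and has order $n\log n$ for the worst norm on $\mathbb R^n$.

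**Key words.** sharp Lagrangian, modified subgradient algorithm, exact penalty parameter, finite termination, characterization of Hilbert spaces, Q-convexity.

**AMS subject classifications.** 90C26; 49M29; 46B20; 46C15

## 1. Introduction.

The sharp Lagrangian adds to the objective a linear term and a multiple of the norm of the constraint violation. The modified subgradient algorithm, introduced by Gasimov [9], maximizes the resulting dual function by updating the multiplier and the penalty parameter together. Burachik, Iusem and Melo [4] extended it to inexact subproblems in infinite dimensions, and gave a stepsize rule under which it stops after finitely many iterations whenever a dual solution exists. Burachik and Liu [5] treated more general Lagrangians. Romero, Fernández and Torres [13] proved finite termination in Euclidean spaces for an undeflected variant with doubling steps. Dolgopolik [7] related boundedness of penalty parameters to dual attainment for abstract methods in normed spaces.

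In [4, 5] the primal variable ranges over any reflexive Banach space, but the constraints must take values in a Hilbert space. The iteration itself does not need this. If a norming functional replaces the normalized residual, it makes sense in every Banach space, and the dual values still do not decrease. It is therefore natural to ask whether the Hilbert structure has any effect on the performance of the method.

We answer this question for the sharp Lagrangian with a constant deflection parameter $\alpha\geq0$. Suppose that raising the initial penalty parameter by $\rho$ would make the initial multiplier a dual solution. A pure penalty method with small increments then stops after an increase of at most about $\rho$. The modified subgradient algorithm also moves the multiplier, and may need more. We prove that, for exact subproblems and in the limit of small steps, it needs $\omega_\alpha(Z)\rho$ in the worst case, where $\omega_\alpha(Z)$ depends only on $\alpha$ and on the constraint space $Z$. The corresponding upper bound holds, with explicit additional terms, for all step lengths and under the error condition of [4].

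Our main result states that $\omega_\alpha(Z)\ge(3+\alpha)/(2+\alpha)$ whenever $\dim Z\ge2$, and that in dimension at least three *equality holds if and only if $Z$ is a Hilbert space*. Thus the setting of [4] is the only optimal one. At the other extreme, the undeflected method ($\alpha=0$) has a finite constant if and only if $Z$ is Q-convex in the sense of Amir and Franchetti [2]. We also find the constant for the classical norms, and show that $\ell_1^n$ and $\ell_\infty^n$ are not the worst $n$-dimensional spaces: for $\alpha=0$ the largest value has order $n\log n$.

Section 2 fixes the setting and defines $\omega_\alpha$. Section 3 states the algorithm and shows that $\omega_\alpha$ is its exact worst-case constant. Sections 3.1 and 3.2 contain the two characterizations, and Sections 3.3 and 3.4 treat particular norms. Section 3.5 relates our bounds to those implicit in earlier work.

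## 2. Preliminaries.

Let $X$ be a set, $Z\ne\{0\}$ a real Banach space, and $f:X\times Z\to\mathbb R\cup\{+\infty\}$. The primal problem is to minimize $f(\cdot,0)$, and we assume that its optimal value $M_P$ is finite. For $(y,c)\in Z^*\times\mathbb R_+$ put
$$\Phi_{(y,c)}(x,z):=f(x,z)-\langle y,z\rangle+c\|z\|,\qquad q(y,c):=\inf_{x,z}\Phi_{(y,c)}(x,z)\le M_P .$$
The problem of minimizing $\psi(x)$ subject to $x\in K$, $h(x)=0$ corresponds to $f(x,z)=\psi(x)$ if $x\in K$ and $z=h(x)$, and $f(x,z)=+\infty$ otherwise.

Given a starting point $(y_0,c_0)$, let
$$\rho:=\inf\{r\ge0: q(y_0,c_0+r)=M_P\}.$$
This infimum is attained when it is finite. Since
$$q(y_0,c+\|y-y_0\|)\ge q(y,c),\tag{2.1}$$
it is finite exactly when $q$ attains the value $M_P$. We assume throughout that $\rho<\infty$. We fix $\alpha\ge0$, write $\lambda:=1+\alpha$, and read $1/0$ as $\infty$.

A *unit pair* is a pair $(u,u^*)\in Z\times Z^*$ with $\|u\|=\|u^*\|=\langle u^*,u\rangle=1$.

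**DEFINITION 2.1.** A *chain* in $Z$ is a finite sequence $(t_k,u_k,u_k^*)_{k=1}^N$, where $t_k>0$ and $(u_k,u_k^*)$ are unit pairs. Its *length* is $\lambda\sum_kt_k$, and its *height* is
$$\max_k\sum_{j\le k}t_ja_{jk},\qquad a_{jk}:=\lambda+\langle u_j^*,u_k\rangle .$$
The *overshoot constant* $\omega_\alpha(Z)$ is the supremum of length divided by height over all chains.

Note that $a_{jk}\ge\alpha$ and $a_{kk}=2+\alpha$. Hence $\omega_\alpha(Z)\le1+1/\alpha$. By the Hahn–Banach theorem, $\omega_\alpha(E)\le\omega_\alpha(Z)$ for every subspace $E$ of $Z$.

It is often convenient to parameterize a chain by time. Put $T_k:=t_1+\dots+t_k$ and $T:=T_N$. For $s\in(T_{k-1},T_k]$ let $(u(s),u^*(s)):=(u_k,u_k^*)$, and set $d(r,s):=1+\langle u^*(r),u(s)\rangle\in[0,2]$. The height is at most $1$ if and only if
$$\alpha s+\int_0^sd(r,s)\,dr\le1\qquad\text{for all }s\in(0,T].\tag{2.2}$$

**DEFINITION 2.2** (see [2]). The space $Z$ is *Q-convex* if there are $n\ge2$ and $\epsilon>0$ such that, for all $w_1,\dots,w_n$ in the unit ball, some $k\le n$ satisfies $\|w_k-\sum_{i<k}w_i\|\le k-\epsilon$.

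Finite dimensional spaces and uniformly nonsquare spaces are Q-convex, and Q-convex spaces are superreflexive. We use four classical results.

**(F1)** (Bishop–Phelps–Bollobás [3].) For each $\epsilon>0$ there is $\delta>0$ such that, if $\|w\|,\|w^*\|\le1$ and $\langle w^*,w\rangle>1-\delta$, then some unit pair satisfies $\|u-w\|,\|u^*-w^*\|<\epsilon$.

**(F2)** (Kakutani [11].) A three-dimensional real normed space is Euclidean if each of its two-dimensional subspaces is the range of a projection of norm one.

**(F3)** (John [10].) An $n$-dimensional normed space has a Euclidean norm with $|u|\le\|u\|\le\sqrt n\,|u|$.

**(F4)** (Mutually unbiased bases [6].) If $K\ge4$ is a power of $4$, there are $K/2+1$ real orthogonal matrices $O_a$ of order $K$ such that all entries of $O_aO_b^T$ equal $\pm K^{-1/2}$ whenever $a\ne b$.

## 3. Modified Subgradient Algorithm in a Banach Space (MSg).

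The method is the following.

**Step 0.** Choose $(y_0,c_0)$ with $q(y_0,c_0)>-\infty$, and let $k:=1$.

**Step 1.** Compute an exact or approximate minimizer $(x_k,z_k)$ of $\Phi_{(y_{k-1},c_{k-1})}$. If $z_k=0$, stop.

**Step 2.** Put $u_k:=z_k/\|z_k\|$. Choose $u_k^*$ such that $(u_k,u_k^*)$ is a unit pair, and a step length $t_k>0$. Set
$$y_k:=y_{k-1}-t_ku_k^*,\qquad c_k:=c_{k-1}+(1+\alpha)t_k,$$
increase $k$ by one, and return to Step 1.

In a Hilbert space these are the updates of [4] for $\sigma=\|\cdot\|$, with stepsize $t_k/\|z_k\|$ and $\alpha_k\equiv\alpha$. Algorithm 2 of [4] corresponds to bounded $t_k$ with divergent sum. On the errors we assume:

$(\mathbf A)$: There is $R\ge0$ such that $\Phi_{(y_{k-1},c_{k-1})}(x_k,z_k)\le M_P+R\|z_k\|$ whenever $z_k\ne0$.

This is condition $(\hat A_1)$ of [4], and it follows from condition $(A_1)$ there. Exact minimizers satisfy it with $R=0$.

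**THEOREM 3.1.** *a) Assume $(A)$. If* MSg *performs $N\geq1$ updates with $t_k\le\tau$, then*
$$c_N-c_0\le\omega_\alpha(Z)\,\big(\rho+R+(2+\alpha)\tau\big).\tag{3.1}$$
*In particular, if $\omega_\alpha(Z)<\infty$ and the step lengths are bounded with divergent sum, then* MSg *stops.*

*b) Fix $\rho_0>0$. Let $N(\tau)$ be the supremum of the number of updates, over all problems with $\rho\le\rho_0$ and all runs with exact minimizers and $t_k\equiv\tau$ (the choice of the $u_k^*$ being part of the run). Then*
$$\lim_{\tau\downarrow0}\frac{(1+\alpha)\,\tau N(\tau)}{\rho_0}=\omega_\alpha(Z).$$

*Proof.* a) By the definition of $\rho$, we have $\Phi_{(y_0,c_0+\rho)}(x_k,z_k)\ge M_P$. Subtracting this from $(A)$ and dividing by $\|z_k\|$ gives
$$\sum_{j<k}t_ja_{jk}=\langle y_0-y_{k-1},u_k\rangle+c_{k-1}-c_0\le\rho+R .$$
So the run is a chain of length $c_N-c_0$ and height at most $\rho+R+(2+\alpha)\tau$.

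b) Part (a) bounds the upper limit. For the lower limit, take any chain of height $\rho_0$ and replace its $k$-th term by $\lfloor t_k/\tau\rfloor$ copies of $(\tau,u_k,u_k^*)$. The height does not increase, and the length changes by $O(\tau)$. It thus suffices to realize as a run every chain $(\tau,u_k,u_k^*)_{k=1}^N$ of height at most $\rho_0$.

Put $b_k:=\tau+\tau\sum_{j<k}a_{jk}\le\rho_0$, and take $0<\gamma<\tau/\rho_0$. Let $K=\{0,1,\dots,N\}$, $h(0)=0$, $\psi(0)=0$, and
$$h(i)=\gamma^iu_i,\qquad\psi(i)=-\gamma^ib_i\qquad(1\le i\le N).$$
Start from $(y_0,c_0)=(0,0)$. Then $M_P=0$ and $\rho=\max_ib_i\le\rho_0$. If the first $k-1$ updates follow the chain, the $k$-th subproblem gives the point $i\ge1$ the value
$$\gamma^i\Big(\tau\sum_{j<k}a_{ji}-b_i\Big).$$
This value is positive for $i<k$, equals $-\gamma^k\tau$ for $i=k$, and is at least $-\gamma^{k+1}\rho_0>-\gamma^k\tau$ for $i>k$. So $k$ is the unique minimizer, and the run follows the whole chain. □

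The definition of a chain is not symmetric in $Z$ and $Z^*$, but the constant is.

**PROPOSITION 3.2.** $\omega_\alpha(Z^*)=\omega_\alpha(Z)$.

*Proof.* Take a chain in $Z$ of height $1$, and define, for $j=N,\dots,1$,
$$b_j:=\frac1{2+\alpha}\max\Big\{0,\;1-\sum_{k>j}a_{jk}b_k\Big\}.$$
Then $\sum_{k\ge j}a_{jk}b_k\ge1$, with equality if $b_j>0$. Hence the triples $(b_j,u_j^*,u_j)$ with $b_j>0$, listed in reverse order, form a chain of height $1$ in $Z^*$. Also
$$\sum_jt_j\le\sum_jt_j\sum_{k\ge j}a_{jk}b_k=\sum_kb_k\sum_{j\le k}t_ja_{jk}\le\sum_kb_k .$$
So $\omega_\alpha(Z)\le\omega_\alpha(Z^*)$.

Applied to a chain in $Z^*$, the same construction gives a chain in $Z^{**}$ whose functionals lie in $Z^*$. By Goldstine's theorem, we can replace its vectors by elements of the unit ball of $Z$ while changing the finitely many pairings arbitrarily little. By (F1), a further small perturbation gives unit pairs in $Z\times Z^*$. This proves the reverse inequality. □

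### 3.1. Hilbert spaces.

The proof of the main theorem rests on a family of paths that can be run backwards. Let $E$ be a finite dimensional normed space with $\dim E\ge2$ and $\omega:=\omega_\alpha(E)<\infty$.

A *move* from $(v,h)\in E^*\times\mathbb R$ is given by $t>0$ and a unit pair $(u,u^*)$. It leads to $(v+tu^*,h+\lambda t)$, and its *excess* is
$$\langle v+tu^*,u\rangle+h+\lambda t.$$
A *$\delta$-path* is a finite, possibly empty, succession of moves with excess at most $\delta$.

The $k$-th move of a path starting at $(v,h)$ has excess $\langle v,u_k\rangle+h+\sum_{j\le k}t_ja_{jk}$. So the moves of a nonempty $\delta$-path form a chain of height at most $\delta+\|v\|-h$. Consequently, if a $\delta$-path leads from $(v,h)$ to $(v',h')$, then
$$h'-h\le\omega\max\{0,\delta+\|v\|-h\}.\tag{3.2}$$

**LEMMA 3.3.** *Let $\theta:=\max\{0,(2+\alpha)(\omega-1)\}$. There is a function $G:E^*\times\mathbb R_+\to\mathbb R_+$ such that:*

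*a) $\|v\|/2\le G(v,h)\le h+\omega\|v\|$;*

*b) if $h,h'\ge0$ and a $0$-path leads from $(v,-h)$ to $(v',h')$, then $G(v',h')\le\theta\,G(v,h)$.*

*Proof.* Fix $\delta>0$. Call a move from $(v,h)$ *balanced* if
$$t=\frac{2\delta}{\lambda+1},\qquad\langle v,u\rangle+h=-\delta.$$
Its excess is $\delta$. If it leads to $(v',h')$, then the move given by $(t,-u,-u^*)$ leads from $(v',-h')$ to $(v,-h)$, and has excess $-\langle v,u\rangle-h=\delta$. Thus a path of balanced moves can be reversed into a $\delta$-path, with the sign of $h$ changed.

Let $h\ge0$. The unit sphere of $E$ is connected, so a balanced move from $(v,h)$ exists if $h+\delta\le\|v\|$. Perform balanced moves as long as possible. By (3.2) the process ends, at a state $(v_\delta,h_\delta)$ with
$$\|v_\delta\|<h_\delta+\delta,\qquad h\le h_\delta\le h+\omega(\delta+\|v\|).$$
Fix one such path for each $(v,h,\delta)$, and define $G(v,h):=\limsup_{\delta\downarrow0}h_\delta$. Since
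$$\|v\|\le\|v_\delta\|+(h_\delta-h)/\lambda\le2h_\delta+\delta,$$
statement (a) follows.

For (b), let $(v'_\delta,h'_\delta)$ be the end of the path chosen for $(v',h',\delta)$. Put
$$\varrho:=\lambda\|v_\delta\|+h_\delta\le(\lambda+1)h_\delta+\lambda\delta.$$
A single move with $tu^*=v_\delta$ leads from $(0,-\varrho)$ to $(v_\delta,-h_\delta)$, and its excess is $\|v_\delta\|-h_\delta<\delta$. (If $v_\delta=0$, no move is needed.) Continue along the reversed balanced path to $(v,-h)$, along the given $0$-path to $(v',h')$, and along the balanced path to $(v_\delta',h'_\delta)$. The result is a $\delta$-path, so (3.2) gives $h'_\delta+\varrho\le\omega(\delta+\varrho)$. Therefore
$$h'_\delta\le(\omega-1)\varrho+\omega\delta\le\theta h_\delta+(\theta+\omega)\delta .$$
Letting $\delta\downarrow0$ proves (b). □

**THEOREM 3.4.** *If $\dim Z\ge2$, then*
$$\omega_\alpha(Z)\ge\frac{3+\alpha}{2+\alpha},$$
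*with equality when $Z$ is a Hilbert space. If $\dim Z\ge3$, equality holds only when the norm of $Z$ comes from an inner product.*

*Proof.* *Lower bound.* Let $E\subset Z$ be two-dimensional. We may assume that $\omega_\alpha(E)<\infty$. For $v\ne0$, Lemma 3.3 with the empty path gives $0<G(v,0)\le\theta G(v,0)<\infty$. So $\theta\ge1$, which is the claimed bound.

*Hilbert spaces.* Take a chain of height $1$, and put $v(s):=\int_0^su(r)\,dr$ and $h(s):=\lambda s-1$. Then (2.2) reads $\langle v(s),u(s)\rangle\le-h(s)$. Hence $\|v\|^2+h^2/\lambda$ is nonincreasing, and $h(T)\le\|v(T)\|$.

Suppose that $h(T)>0$. Then $T>s_0:=1/(\lambda+1)$. Since $\|v(s_0)\|\le s_0$ and $h(s_0)=-s_0$,
$$\Big(1+\frac1\lambda\Big)h(T)^2\le\|v(T)\|^2+\frac{h(T)^2}\lambda\le\Big(1+\frac1\lambda\Big)s_0^2 .$$
So in all cases $\lambda T=1+h(T)\le1+s_0=(3+\alpha)/(2+\alpha)$.

*Equality.* Suppose that equality holds, and let $E\subset Z$ be three-dimensional. Then $\theta=1$ for $E$. For each unit pair of $E$, consider the projection
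$$P_{u,u^*}v:=v-\langle v,u\rangle u^*$$
on $E^*$. We claim that all finite products of these projections have norm at most $2\omega$.

Fix $t>0$. If $\langle v,u\rangle\le-(1+\lambda/2)t$, then the move from $(v,-\lambda t/2)$ to $(v+tu^*,\lambda t/2)$ has nonpositive excess. By Lemma 3.3(b),
$$G(v+tu^*,\lambda t/2)\le G(v,\lambda t/2).\tag{3.3}$$
The projection $P_{u,u^*}$ is unchanged when $(u,u^*)$ is replaced by $(-u,-u^*)$. So, starting from any $v$, finitely many steps of the form (3.3) reach a point within distance $(1+\lambda/2)t$ of $P_{u,u^*}v$.

Do this successively for projections $P_1,\dots,P_m$. The final point $v_t$ tends to $P_m\cdots P_1v$ as $t\downarrow0$, and
$$\|v_t\|\le2G(v_t,\lambda t/2)\le2G(v,\lambda t/2)\le\lambda t+2\omega\|v\| .$$
This proves the claim.

Define a norm on $E^*$ by $|v|:=\sup\|P_m\cdots P_1v\|$, the supremum being over all finite products, including the empty one. Every $P_{u,u^*}$ is nonexpansive for $|\cdot|$, and every two-dimensional subspace of $E^*$ is the range of one of them. By (F2), $|\cdot|$ is Euclidean, and so all the $P_{u,u^*}$ are orthogonal projections.

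Identify $E$ with $E^*$ through this inner product. Orthogonality of $P_{u,u^*}$ means that $u^*$ is parallel to $u$. Thus every subgradient of the norm of $E$ at a point $u\ne0$ is parallel to $u$. This norm has zero derivative along Euclidean circles centered at the origin, and is therefore a multiple of the Euclidean norm.

All three-dimensional subspaces of $Z$ are Euclidean, so the parallelogram law holds in $Z$. □

In a Hilbert space the final penalty parameter lies in an interval that is, up to a term of order $\tau$, centered at $c_0+\rho$.

**COROLLARY 3.5.** *Let $Z$ be a Hilbert space with $\dim Z\geq 2$. If* MSg*, with exact minimizers and $t_k\le\tau$, stops after $N$ updates, then*
$$\rho-\frac\rho{2+\alpha}\le c_N-c_0\le\rho+\frac\rho{2+\alpha}+(3+\alpha)\tau .$$

*Proof.* The upper bound is (3.1). At termination $q(y_N,c_N)=M_P$, so (2.1) gives $\rho\le c_N-c_0+\|y_N-y_0\|\le(1+1/\lambda)(c_N-c_0)$. □

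### 3.2. Q-convex spaces.

We turn to the other end of the range of $\omega_\alpha$.

**THEOREM 3.6.** *We have $\omega_\alpha(Z)<1+1/\alpha$ if and only if $Z$ is Q-convex. In particular, $\omega_0(Z)$ is finite if and only if $Z$ is Q-convex.*

*Proof.* Suppose that $Z$ is not Q-convex. Given $N\geq2$ and $\epsilon>0$, take $w_1,\dots,w_N$ in the unit ball with $\|w_k-\sum_{i<k}w_i\|>k-\epsilon$ for all $k$. A norming functional $w_k^*$ of this vector satisfies
$$\langle w_k^*,w_k\rangle>1-\epsilon,\qquad\langle w_k^*,w_i\rangle<-1+\epsilon\quad(i<k).$$
Reversing the order and applying (F1), we get $N$ unit pairs with $a_{jk}$ arbitrarily close to $\alpha$ for all $j<k$. Taking $t_k=1$ gives $\omega_\alpha(Z)\ge\lambda N/(\alpha N+2)$. Let $N\to\infty$.

Conversely, let $n,\epsilon$ be as in Definition 2.2, and take a chain of height $1$. For times $s_1,\dots,s_n$, apply the definition to $u(s_n),\dots,u(s_1)$. Some $i$ satisfies
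$$\Big\|u(s_i)-\sum_{m>i}u(s_m)\Big\|\le n-i+1-\epsilon.$$
Testing with $u^*(s_i)$ gives $\sum_{m>i}d(s_i,s_m)\ge\epsilon$. In particular,
$$\sum_{1\le i<m\le n}d(s_i,s_m)\ge\epsilon .\tag{3.4}$$

Choose $\gamma\in(0,1/2]$ with $n^2\alpha\gamma\le\epsilon/2$. Put $\Delta:=1-\alpha T\ge0$ and $I_i:=(T-\gamma^{i-1}T,\,T-\gamma^iT]$. If $i<m$ and $s\in I_m$, then (2.2) gives
$$\int_{I_i}d(r,s)\,dr\le1-\alpha s\le\Delta+\alpha\gamma^iT .$$
Since $I_i$ has length at least $\gamma^{i-1}T/2$, the mean of $d$ over $I_i\times I_m$ is at most $2(\Delta\gamma^{-n}/T+\alpha\gamma)$. Averaging (3.4) over $I_1\times\dots\times I_n$ yields
$$\epsilon\le n^2\big(\Delta\gamma^{-n}/T+\alpha\gamma\big).$$
Hence $1-\alpha T\ge\eta T$ with $\eta:=\epsilon\gamma^n/(2n^2)$, and $\omega_\alpha(Z)\le\lambda/(\alpha+\eta)<1+1/\alpha$. □

**REMARK 3.1.** Without deflection, finite termination itself can fail. In the space of null sequences with the supremum norm, take $u_k=e_k-\sum_{j<k}e_j$ and $u_k^*=e_k^*$. Let $K=\{0\}\cup\{1/k:k\geq1\}$, $h(1/k)=2^{-k}u_k$, $\psi(1/k)=-2^{-k}\tau$, $h(0)=0$ and $\psi(0)=0$. The data are continuous on a compact set, and $\rho=\tau$ for $(y_0,c_0)=(0,0)$. The computation in Theorem 3.1(b) shows that the run with $\alpha=0$, $t_k\equiv\tau$ and these functionals never stops.

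### 3.3. Classical norms.

For the two usual polyhedral penalties the constant can be computed exactly.

**THEOREM 3.7.** *For $Z=\ell_1^n$ and for $Z=\ell_\infty^n$,*
$$\omega_0(Z)=\frac{n+1}2,\qquad\omega_\alpha(Z)=\Big(1+\frac1\alpha\Big)\Big(1-\Big(\frac2{2+\alpha}\Big)^{n+1}\Big)\quad(\alpha>0).$$

*Proof.* By Proposition 3.2 it suffices to consider $\ell_\infty^n$. Define $S_0:=0$ and $S_i:=(1+2S_{i-1})/(2+\alpha)$. The claimed value is $\lambda S_{n+1}$.

For the lower bound, take $u_k=e_k-\sum_{j<k}e_j$ and $u_k^*=e_k^*$ for $k\le n$, followed by $u_{n+1}=-\sum_je_j$ and $u_{n+1}^*=-e_1^*$. Then $a_{jk}=\alpha$ for $j<k$, and the choice $t_k=S_k-S_{k-1}$ gives height $1$.

For the upper bound, take a chain of height $1$. Each $u_k^*$ is a convex combination of functionals $\pm e_i^*$ that norm $u_k$. Splitting the steps accordingly does not increase the height, so we may assume that every $u_k^*$ is of the form $\pm e_i^*$.

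Let $p_i$ and $m_i$ be the total times spent on $e_i^*$ and on $-e_i^*$. Put
$$M_i:=\max\{p_i,m_i\}\quad(i\le n),\qquad M_{n+1}:=\sum_{i\le n}\min\{p_i,m_i\},$$
so that $T=M_1+\dots+M_{n+1}$. For each used coordinate, select a sign attaining $M_i$. Number the coordinates, unused ones first, in the order in which the selected functionals are last used. We claim that
$$\alpha(M_1+\dots+M_i)+2M_i\le1\qquad(1\le i\le n+1).$$
For $i\le n$ with $M_i>0$, apply (2.2) at the end of the last use of the $i$-th selected functional. For $i=n+1$, apply it at $s=T$, noting that $p_i(1+\xi)+m_i(1-\xi)\ge2\min\{p_i,m_i\}$ for $|\xi|\le1$. By induction, the claim gives $M_1+\dots+M_i\le S_i$. □

In particular $\omega_0(\ell_\infty^2)=3/2$. So for $\alpha=0$ the hypothesis $\dim Z\ge3$ cannot be removed from Theorem 3.4.

**THEOREM 3.8.** *Let $Z_p$ be $\ell_p$ or $L_p[0,1]$, and let $p'=p/(p-1)$. As $p\to\infty$,*
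$$\omega_0(Z_p)=\omega_0(Z_{p'})=(1+o(1))\,\frac p{2\log p}.$$

*Proof.* The first equality is Proposition 3.2. Let $p\ge2$.

For the lower bound we work in the subspace $\ell_p^N$, with $N=\lfloor p\rfloor$. Put $\vartheta:=p^{-2/p}$, $w_k:=e_k-\vartheta\sum_{j<k}e_j$ and $u_k:=w_k/\|w_k\|$. Then $1\le\|w_k\|^p\le1+1/p$. For $j<k$,
$$\langle u_j^*,u_k\rangle=\frac{-\vartheta+(j-1)\vartheta^p}{\|w_j\|^{p-1}\|w_k\|}\le-\frac{\vartheta-1/p}{1+1/p},$$
so $a_{jk}\le(2\log p+2)/p$. With $t_k=1$ we obtain $\omega_0(Z_p)\ge\lfloor p\rfloor/(2\log p+4)$.

For the upper bound, take a chain of height $1$. We may assume that $T\ge p/(4\log p)$. Write $u(s)=\sigma_s\mu_s^{1/p}$, where $\mu_s$ is a probability density and $\sigma_s(x)\in\{-1,1\}$. Then $d(r,s)=\int\phi(r,s,x)\,dx$, where
$$\phi:=\frac{\mu_r}{p'}+\frac{\mu_s}p+\sigma_r\sigma_s\,\mu_r^{1/p'}\mu_s^{1/p}.$$
We have $\phi\ge0$ by Young's inequality, and $\phi\ge\mu_r/p'$ where the signs agree. Let $m(r,x)$ be the measure of $\{s\in(r,T]:\sigma_s(x)=\sigma_r(x)\}$. Integrating (2.2) over $s$ gives
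$$\int_0^T\!\!\int\mu_r(x)\,m(r,x)\,dx\,dr\le p'T\le2T .\tag{3.5}$$

Fix $\delta\in(0,1/4]$, put $L:=2/\delta$, and let $p$ be so large that $\delta T\ge2L$. Define
$$A:=\{(r,x):r\le(1-2\delta)T,\ m(r,x)\le L\},\qquad\Omega_s:=\{x:m(s,x)\ge\delta T/2\}.$$
For each $x$, the section of $A$ has measure at most $2L$, namely at most $L$ for each sign. By (3.5),
$$M:=\iint_A\mu_r\ge(1-3\delta)T\ge T/4.$$
Again by (3.5), some $s\in((1-2\delta)T,(1-\delta)T]$ satisfies $\int_{\Omega_s}\mu_s\le4/(\delta^2T)$. Fix this $s$.

If $(r,x)\in A$ and $\sigma_s(x)\ne\sigma_r(x)$, then $m(s,x)\ge\delta T-L\geq\delta T/2$, so $x\in\Omega_s$. Hence on $A$,
$$\phi\ge\mu_r/p'-1_{\Omega_s}\,\mu_r^{1/p'}\mu_s^{1/p}.$$
By (2.2) and Hölder's inequality,
$$1\ge\frac M{p'}-M^{1/p'}\Big(\frac{8L}{\delta^2T}\Big)^{1/p}\ge M\Big[1-\frac1p-\Big(\frac{64}{\delta^3T^2}\Big)^{1/p}\Big].$$
Since $T\ge p/(4\log p)$, the bracket is at least $(2-o(1))(\log p)/p$. So $(1-3\delta)T\le(1+o(1))\,p/(2\log p)$, and $\delta$ is arbitrary. □

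### 3.4. The worst norm in dimension $n$.

Theorem 3.7 might suggest that $\omega_0$ is at most linear in the dimension. This fails by exactly a logarithmic factor.

For a real matrix $A$, let $[A]$ be the largest $\ell_1$ norm of a row or column. This quantity is submultiplicative for both matrix and Kronecker products. For $D$ a power of $2$, let $H_D$ be the Sylvester–Hadamard matrix. Its entries are $\pm1$, and
$$H_D^2=DI,\qquad H_a\otimes H_b=H_{ab},\qquad[H_D^{-1}]=1.$$
We say that a square matrix $B$ has *type* $(r,D,\Lambda)$ if $D$ is a power of $4$ dividing its order, and
$$B=F\,(I_r\otimes H_D)\,Y\qquad\text{with }[F],[Y]\le\Lambda .$$
Such a matrix has rank at most $rD$, and its entries have modulus at most $\Lambda^2$.

The next lemma multiplies the ratio of $rD$ to the order by $2/3$, while multiplying $\log D$ by only about $3/2$. It combines the shuffle form of the fast Fourier transform [12] with a $3\times3$ fooling-set matrix of rank two (cf. [8]).

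**LEMMA 3.9.** *Let $B$ have type $(r,D,\Lambda)$, and let $\kappa\ge1$. There are $k\in[\kappa,4\kappa)$ and a $3\times3$ block matrix $B'$ of type $(2r,D^{3/2}k,2\Lambda)$ with the following properties. Its diagonal blocks equal $B\otimes I_{k\sqrt D}$, its blocks $(1,2)$ and $(2,3)$ vanish, and $[B'_{13}]\le\Lambda^2/\kappa$.*

*Proof.* Put $a:=\sqrt D$, and choose a power of two $k\in[\kappa,4\kappa)$ such that $a^3k$ is a power of $4$. On $\mathbb R^a\otimes\mathbb R^a\otimes\mathbb R^a$ define
$$S(x\otimes y\otimes z):=H_az\otimes x\otimes y.$$
Then $S^3=H_{a^3}$, and $S^2$ is $H_D\otimes I_a$ times a permutation matrix. The matrices
$$W:=S^3\otimes H_k=H_{a^3k},\qquad V:=S^{-1}\otimes H_k^{-1}$$
commute. They satisfy $[V]=1$, $WV^3=I/k$ and $WV=(H_D\otimes I_{ak})\Pi$, for a permutation matrix $\Pi$. Hence
$$\Gamma:=\begin{pmatrix}V&-V^2\\I&0\\0&I\end{pmatrix}\begin{pmatrix}W&0\\0&W\end{pmatrix}\begin{pmatrix}\Pi^{-1}&V\Pi^{-1}&0\\0&\Pi^{-1}&V\Pi^{-1}\end{pmatrix}$$
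has diagonal blocks $H_D\otimes I_{ak}$, with $\Gamma_{12}=\Gamma_{23}=0$ and $\Gamma_{13}=-\Pi^{-1}/k$. Both outer factors have $[\,\cdot\,]\le2$. It remains to set
$$B'_{ij}:=(F\otimes I_{ak})(I_r\otimes\Gamma_{ij})(Y\otimes I_{ak}).\qquad\square$$

We now iterate the lemma, making the entries bounded and nonnegative as we go. Put $\nu:=(3/2)^4=81/16$.

**LEMMA 3.10.** *There are square matrices $\hat B_j$, $j\geq0$, of increasing orders $N_j$, with entries in $[0,1]$ and unit diagonal, such that*
$$\operatorname{rank}\hat B_j\le4\nu^{-j}N_j,\qquad\log N_j=O(\nu^j),$$
*and the entries above the diagonal in each column have sum at most $1$.*

*Proof.* We first construct matrices $B_j$ of order $N_j$ and type $(r_j,D_j,\Lambda_j)$ such that:

i) $B_j$ consists of $81^j\times81^j$ square blocks, the diagonal ones being identity matrices;

ii) the entries outside the diagonal blocks have modulus at most $1/2$;

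iii) the entries above the diagonal are nonnegative, with sum at most $1-2^{-j}$ in each column.

Start from $B_0=I_4$, which has type $(1,4,1)$. Given $B_j$, write $\Lambda=\Lambda_j$ and put
$$K=K_j:=2^{20}\Lambda^4,\qquad\kappa:=2^{j+9}\Lambda^2\sqrt K .$$
Each $\Lambda_j$ will be a power of $2$, so $K$ is a power of $4$.

Apply Lemma 3.9 four times with this $\kappa$. We obtain an $81\times81$ block matrix $C=(C_{ab})$, with diagonal blocks $B_j\otimes I$, of type $(16r_j,D_{j+1},16\Lambda)$. Its order is $81n_jD_{j+1}$, where $n_j:=N_j/D_j$. Its entries have modulus at most $2^8\Lambda^2$. Its part $U$ above the block diagonal satisfies
$$[U]\le(1+4+16+64)\Lambda^2/\kappa.$$

Take $O_1,\dots,O_{81}$ from (F4), and define
$$B_{j+1}:=\big(C_{ab}\otimes O_aO_b^T\big)_{a,b}+K^{-1/2}\,|U|\otimes\mathbf 1\mathbf 1^T .$$
Here $|U|$ is the entrywise modulus, and $\mathbf 1\in\mathbb R^K$ is the vector of ones. The blocks with $a=b$ are still of the form $B_j\otimes I$. The entries with $a\ne b$ have modulus at most $2^9\Lambda^2/\sqrt K=1/2$. Those with $a<b$ are nonnegative, and add at most $2\sqrt K\,[U]\le2^{-j-1}$ to each column sum. Thus (i)–(iii) hold for $j+1$.

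The first summand is $C\otimes I_K$ conjugated by the block diagonal matrix with blocks $I\otimes O_a$. Since $[O_a]\le\sqrt K$, it has type $(16Kr_j,D_{j+1},16\Lambda\sqrt K)$. The second summand equals
$$\big(K^{-1/2}|U|\otimes\mathbf 1\big)\cdot\big(I_{81n_j}\otimes H_{D_{j+1}}\big)\cdot\big(I_{81n_j}\otimes H_{D_{j+1}}^{-1}\big)\big(I\otimes\mathbf 1^T\big),$$
so it has type $(81n_j,D_{j+1},K)$. Joining the two factorizations, we may take
$$\Lambda_{j+1}=2K_j,\qquad r_{j+1}=16K_jr_j+81n_j,\qquad n_{j+1}=81K_jn_j .$$

These recursions give $\log_2\Lambda_j=7(4^j-1)$ and $K_j\ge2^{20\cdot4^j}$. Since $r_{j+1}/n_{j+1}=\nu^{-1}r_j/n_j+1/K_j$,
$$\frac{\nu^jr_j}{n_j}\le1+\sum_{i\geq0}\frac{\nu^{i+1}}{K_i}\le2 .$$
Moreover $\log n_j=O(4^j)$ and $\log D_{j+1}\le\nu\log D_j+O(4^j)$. As $\nu>4$, we conclude that $\log N_j=O(\nu^j)$.

Finally, obtain $\hat B_j$ by adding $1/2$ to every entry of $B_j$ below the diagonal blocks of (i). The correction has rank at most $81^j\le r_j$. Hence $\operatorname{rank}\hat B_j\le2r_jD_j\le4\nu^{-j}N_j$. □

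**THEOREM 3.11.** *There is an absolute constant $c>0$ such that, for all $n\ge2$,*
$$c\,n\log n\le\sup_{\dim Z=n}\omega_0(Z)\le2(n+1)\log(n+2).$$

*Proof.* For the upper bound we use the log-determinant potential familiar from linear bandits (see [1]). Choose a Euclidean norm as in (F3), and take a chain of height $1$. Put $\xi(s):=(1,u(s))$ and $\zeta(s):=(1,u^*(s))$ in $\mathbb R^{n+1}$. Then
$$d(r,s)=\zeta(r)^T\xi(s),\qquad|\xi|^2\le2,\qquad|\zeta|^2\le n+1.$$
Let $Q(s):=I+\int_0^s\zeta\zeta^T\,dr$. Since $d^2\le2d$, inequality (2.2) gives $\xi(s)^TQ(s)\xi(s)\le4$. As $\zeta(s)^T\xi(s)=2$, the Cauchy–Schwarz inequality yields
$$(\log\det Q)'=\zeta^TQ^{-1}\zeta\ge1.$$
Bounding the determinant by the trace,
$$T\le\log\det Q(T)\le(n+1)\log(1+T).$$
The function $T/\log(1+T)$ is increasing, and is at least $n+1$ at $T=2(n+1)\log(n+2)$. The upper bound follows.

For the lower bound we may assume, by Theorem 3.7, that $n$ is large. Let $j$ be the largest index with $N_j\le n$. Then $\log n\le\log N_{j+1}=O(\nu^j)$.

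Let $B$ be the direct sum of $\lfloor(n-1)\nu^j/(4N_j)\rfloor$ copies of $\hat B_j$. Its rank is at most $n-1$. Its order $N$ is at least $n\nu^j/8$, and hence at least a constant times $n\log n$.

The matrix $A:=2B-\mathbf 1\mathbf 1^T$ has rank at most $n$, entries in $[-1,1]$ and unit diagonal. Let $E\subset\ell_\infty^N$ be its column space. Let $u_k$ be its $k$-th column, and $u_k^*$ the $k$-th coordinate functional on $E$. These are unit pairs, and $a_{ik}=2B_{ik}$. With $t_k=1$, the chain has length $N$ and height at most $4$. So $\omega_0(Z)\ge N/4$ for every $n$-dimensional space $Z$ containing $E$. □

### 3.5. Comparison with earlier estimates.

The finite termination theorems in [4] and [13] state no bound on the number of iterations or on the final penalty parameter. Two estimates can, however, be extracted from their arguments.

The first compares the growth of $c_k$ with that of $\|y_k-y_0\|$, as in the inequalities of [4] that relate boundedness of these two sequences. It gives the factor $1+1/\alpha$. By Theorem 3.6, this factor is exact in the spaces that are not Q-convex, and in no others.

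The second is the Fejér-type inequality used in both papers, which requires an inner product. In the notation of the proof of Theorem 3.4, it amounts to using the monotonicity of $\|v\|^2+h^2/\lambda$ from time $0$, and gives the factor $1+(2+\alpha)^{-1/2}$. Theorem 3.4 replaces this by the exact value $1+(2+\alpha)^{-1}$.

Our results concern the sharp Lagrangian and a constant parameter $\alpha$. We have not treated the more general augmenting functions of [4, 5], and we have not classified the normed planes for which equality holds in Theorem 3.4.
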